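# The Price of an Unknown Start Distribution in Differential Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the differential reinforcement learning framework of Nguyen and Bajaj, a policy is built from the gradient of a score, but only values of the score are observed. For neural scores in dimension $d$, they bound the number of samples needed for gradient accuracy $\epsilon$ by $O(\epsilon^{-(2d+4)})$. Under added convexity-type conditions they obtain regret $O(K^{5/6})$.

We find the optimal worst-case exponents for realizable, noiseless score classes with bounded gradients and Hessians and gradient entropy $\tilde O(\gamma^{-2})$, a condition implied by their Rademacher estimate. The start density is bounded above and below on a cube. The sample exponent is $4d/(d+2)$ when this density is unknown and $3d/(d+1)$ when it is known. Both lower bounds hold for every estimator on Barron's class with a Hessian bound. The first holds even for densities within $1/\log n$ of uniform, where $n$ is the sample size.

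For a fixed horizon and a small step size, we also determine the regret, measured by distance to the target trajectory. With an unknown density its exponent is $\frac34-\frac1{2d}$ for learners that play policies from the class, and $\min\{\frac23,\frac34-\frac1{2d}\}$ for arbitrary learners. With a known density it is $\frac23-\frac1{3d}$.

## 1 Introduction

Differential policy optimization (dfPO) [1] fits a score $g$ along sampled trajectories and moves along the symplectic gradient of the fit. Its guarantees depend on *derivative approximation transfer*: the number of random values of $g$ needed to determine $\nabla g$ to accuracy $\epsilon$. The general bound in [1] is $O(\epsilon^{-(2d+4)})$, with regret $O(K^{(2d+3)/(2d+4)})$. These become $O(\epsilon^{-6})$ and $O(K^{5/6})$ if the fitting errors are weakly convex and linearly bounded.

The general proof uses two properties of neural networks: bounded derivatives, and Rademacher complexity $O(n^{-1/2})$ for both values and gradients. We ask for the best rates that these properties permit.

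The answer depends on another feature of the model in [1], namely that starting points come from an adversarial distribution. A learner who knows the density can integrate by parts and average away much of its fitting error. We show that an unknown density removes this gain entirely, at the level of exponents. This happens although the observations are noiseless and the density is almost uniform.

**Contributions.** Under the assumptions of Section 2.1, we prove the following.

1. When the density is unknown, every fit to the observed values attains the sample exponent $4d/(d+2)$. On Barron's class with a Hessian bound, no estimator does better. This lower bound is the main result.
2. When the density is known, the corresponding exponent is $3d/(d+1)$, which is strictly smaller for $d\ge3$.
3. We determine the resulting exponents of trajectory regret. With an unknown density, the best dimension-independent exponent is $3/4$ for learners that stay in the policy class, as dfPO does. It is $2/3$ for arbitrary learners.

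The main tool is a simulation lemma. It shows that mixtures of almost uniform i.i.d. samples can reproduce exponential tilts by statistics computed by shallow counting circuits.

**Organization.** Section 2 gives the model and Section 3 states the theorems. Section 4 discusses earlier work. Complete proofs are in Appendices A–C.

## 2 Differential reinforcement learning

### 2.1 Problem formulation

Fix $d\ge2$. Let $\mathcal P$ be the set of continuous probability densities on $[0,1]^d$ with values in $[1/2,2]$. The notation $\tilde O$ hides logarithmic factors and constants that depend on the fixed model. Learners and selections are assumed measurable.

**Definition 2.1.** A class $\mathcal H\subset C^2(\mathbb R^d)$ is *admissible* if:

- **(A1)** its gradients are uniformly bounded, and its Hessians have operator norm at most $1$;
- **(A2)** on each bounded cube, $\{\nabla f:f\in\mathcal H\}$ has sup-norm $\gamma$-nets of log-cardinality $\tilde O(\gamma^{-2})$.

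The learner knows $\mathcal H$. The true score $g$ belongs to $\mathcal H$, and the start density $\rho_0$ belongs to $\mathcal P$.

**Derivative transfer.** An estimator sees $(x_i,g(x_i))_{i\le n}$, with the $x_i$ i.i.d. from $\rho_0$, and returns a vector field $V$. Its error is
$$\operatorname{err}(V)=\int\|V-\nabla g\|\,\rho_0\,dx .$$

**Control.** Here $d$ is even and $\mathsf S$ is the canonical symplectic matrix. Fix a horizon $H\ge2$ and a step size $0<\Delta<1$, and write $G_f=\mathrm{Id}+\Delta\mathsf S\nabla f$.

In episode $i$ the learner submits a map $\pi_i:\mathbb R^d\to\mathbb R^d$. As in [1, Definition 2.1], the environment draws $x_i\sim\rho_0$ and returns the iterates $\pi_i^{(j)}(x_i)$, $0\le j<H$, together with their scores. A learner is *proper* if each $\pi_i$ equals $G_f$ for some $f\in\mathcal H$. Define
$$\operatorname{Reg}(K)=\sum_{i=1}^K\sum_{j=1}^{H-1}\big\|\pi_i^{(j)}(x_i)-G_g^{(j)}(x_i)\big\| .$$

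The regret analysis of [1] proceeds through this quantity. Up to a constant, it bounds the value lost relative to $G_g$ for any Lipschitz trajectory reward. It equals that loss when the reward is minus the distance to the trajectory of $G_g$.

### 2.2 A doubling version of dfPO

**Algorithm 1.** Choose any $f_0\in\mathcal H$. For $e=0,1,2,\dots$:

1. Play $G_{f_e}$ for $2^e$ episodes.
2. Choose any $f_{e+1}\in\mathcal H$ that matches all scores observed in these episodes.

This keeps the value-fitting update of dfPO. It uses doubling epochs in place of $H-1$ stages, and observed scores in place of labels generated by the previous fit. Our lower bounds also apply to the original algorithm with hypothesis space $\mathcal H$.

### 2.3 Application to neural scores

Let $\mathcal F$ consist of the real $C^2$ functions with Hessian norm at most $1$ that can be written as
$$f(x)=\int F(\nu)e^{i\nu\cdot x}d\nu,\qquad \|f\|_{\rm Bar}:=\int(1+\|\nu\|)|F(\nu)|\,d\nu\le1 .$$
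This is Barron's class [2] of infinite-width two-layer networks, with a Hessian bound.

**Proposition 2.2.** The class $\mathcal F$ is admissible. So is every class satisfying (A1) whose partial derivatives have empirical Rademacher complexity $O(n^{-1/2})$, uniformly over samples in each bounded cube.

The second statement covers the network estimate of [1, Lemma B.2]. For the control lower bounds we add a known drift. Let $g_0$ be the linear function with $\Delta\mathsf S\nabla g_0=4e_1$. The class $g_0+\mathcal F$ is also admissible.

## 3 Theoretical analysis

### 3.1 Pointwise convergence and sample complexity

Put
$$\mu_{\rm u}=\frac{4d}{d+2},\qquad \mu_{\rm k}=\frac{3d}{d+1}.$$

**Theorem 3.1 (upper bounds).** Let $\mathcal H$ be admissible, $g\in\mathcal H$ and $\rho_0\in\mathcal P$. Each of the following holds with probability $1-O(1/n)$.

1. Every $f\in\mathcal H$ that matches the $n$ observed values has $\operatorname{err}(\nabla f)=\tilde O(n^{-1/\mu_{\rm u}})$.
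2. A suitable estimator $\hat f\in\mathcal H$, which uses $\rho_0$, has $\operatorname{err}(\nabla\hat f)=\tilde O(n^{-1/\mu_{\rm k}})$.

**Theorem 3.2 (lower bounds).** Consider any estimator $V$, possibly randomized.

1. If $V$ is not given $\rho_0$, there are $g\in\mathcal F$ and $\rho_0\in\mathcal P$ with $\|\rho_0-1\|_\infty\le1/\log n$ such that $\operatorname{err}(V)\ge n^{-1/\mu_{\rm u}-o(1)}$ with probability at least $1/4$.
2. If $\rho_0\equiv1$, there is $g\in\mathcal F$ such that $\operatorname{err}(V)\ge n^{-1/\mu_{\rm k}-o(1)}$ with probability at least $1/4$.

These statements hold for all large $n$, and the $o(1)$ terms depend only on $d$ and $n$. They remain true on a fixed subclass of $\mathcal F$ whose values and partial derivatives have empirical Rademacher complexity $O(n^{-1/2})$ on every sample.

*Proof outline.* The hard score is a small signal with unknown signs, plus a masking function with Gaussian coefficients. Given the sample, a change of one sign can usually be cancelled at every sample point by shifting these coefficients.

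Under the uniform density the shift is undetectable when its Euclidean norm is small. This gives $\mu_{\rm k}$. Under an unknown density it suffices for each coordinate of the shift to be small. The reason is that a shallow counting circuit computes the shift, so a prior on densities can cancel its effect on the likelihood. This gives $\mu_{\rm u}$. Appendix C contains the full proof.

### 3.2 Regret bound analysis

**Theorem 3.3.** Let $d$ be even, $H\ge2$ and $0<\Delta<1$. Define $a_*$ by the following table.

| | Proper learners | Arbitrary learners |
|---|---|---|
| $\rho_0$ unknown | $\frac34-\frac1{2d}$ | $\min\{\frac23,\ \frac34-\frac1{2d}\}$ |
| $\rho_0$ known | $\frac23-\frac1{3d}$ | $\frac23-\frac1{3d}$ |

In each case, every admissible class has a learner with $\mathbb E\operatorname{Reg}(K)=\tilde O(K^{a_*})$, uniformly over $g\in\mathcal H$ and $\rho_0\in\mathcal P$. For $\mathcal H=g_0+\mathcal F$, every learner of the stated kind has worst-case expected regret at least $K^{a_*-o(1)}$.

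Algorithm 1 attains the upper-left entry. On $g_0+\mathcal F$ with an unknown density, it therefore has the optimal exponent among all learners exactly when $d\le6$. In higher dimensions it pays to spend some episodes on finite differences.

## 4 Related works

**Recovery from samples.** Voigtlaender [3] obtained the $L^2$ rate $n^{-1/2-1/d}$, up to logarithms, for values of Barron functions at chosen points. His lower bound also uses sums of bumps with small Barron norm. Krieg, Novak and Sonnleitner [4] studied Sobolev recovery from uniform random points. Xu and Yang [5] estimate gradients of smooth functions from noisy data with a Lipschitz design density, at rates that deteriorate with dimension. These results do not address the effect of an unknown design on noiseless gradient recovery.

Our upper bounds combine standard ideas. These are a Landau–Kolmogorov interpolation argument, control variates, minimum-distance estimation [6], median-of-means estimation [7], and integration by parts against a known density (see [8] for a use with networks).

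**Rough designs.** The closest lower-bound method is that of Aronow and Lopatto [9] for variance estimation. They match density-weighted moments through local interpolation. They also absorb signed corrections into a positive prior and reweight the prior to handle normalization. We use these ideas too.

Their interpolation has a cost polynomial in the resolution at which nearby points are separated, and such a cost would change our exponent. We avoid it by sharing coefficients over larger blocks at finer scales and by matching moments through a circuit. The cost of matching is then polylogarithmic. Separating points by their branching digits is borrowed from Patricia tries [10], and the final testing step is of Assouad type.

**Regret bounds.** Bounds for smooth or kernelized Markov decision processes [11, 12] concern different feedback and value regret. For the model studied here, the earlier bounds we know of are those of [1].

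## 5 Conclusion

For start densities bounded above and below, the network properties used in [1] give sample complexity $\tilde O(\epsilon^{-4})$. With a fixed horizon and a small step size they give regret $\tilde O(K^{3/4})$. Neither bound needs convexity. With an unknown density, these properties alone cannot give a smaller dimension-independent sample exponent, nor a smaller trajectory-regret exponent for proper learners. Knowing the density lowers the two exponents to $3$ and $2/3$.

## References

[1] M. Nguyen, C. Bajaj. A differential and pointwise control approach to reinforcement learning. NeurIPS 2025; arXiv:2404.15617.

[2] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[3] F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605.

[4] D. Krieg, E. Novak, M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.

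[5] Y. Xu, J. Z. Yang. Gradient-penalized deep learning under convex losses. arXiv:2612.34297.

[6] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[7] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

[8] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.

[9] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[10] D. Morrison. PATRICIA: Practical algorithm to retrieve information coded in alphanumeric. *J. ACM*, 1968.

[11] D. Maran, A. M. Metelli, M. Papini, M. Restelli. No-regret reinforcement learning in smooth MDPs. ICML 2024.

[12] S. Vakili, J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. NeurIPS 2023.

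[13] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

## Appendix A. Basic learning theory

**Lemma A.1.** Let $\mathcal G$ be a uniformly bounded class of scalar or vector functions with sup-norm $\gamma$-nets of log-cardinality $\tilde O(\gamma^{-2})$. Draw $x_1,\dots,x_n$ i.i.d. from any law. With probability at least $1-1/n$, every $u\in\mathcal G$ with $\max_i\|u(x_i)\|\le n^{-1/2}$ satisfies $\mathbb E\|u\|^2=\tilde O(1/n)$.

*Proof.* A set of probability $p$ misses the sample with probability at most $e^{-np}$. Take a union bound over dyadic $\gamma\ge n^{-1/2}$, up to the bound on $\mathcal G$, and over the elements $u'$ of a $\gamma$-net. It shows that each set $\{\|u'\|>2\gamma\}$ that misses the sample has probability $\tilde O(\gamma^{-2}/n)$.

Choosing $u'$ within $\gamma$ of $u$ gives $\mathbb P(\|u\|>3\gamma)=\tilde O(\gamma^{-2}/n)$. Multiply by $\gamma^2$ and sum over the $O(\log n)$ scales. ∎

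**Proof of Proposition 2.2.** A $\gamma$-shattered sample has Rademacher complexity at least $\gamma$. The Rademacher hypothesis therefore gives fat-shattering dimension $\mathrm{fat}_\gamma=O(\gamma^{-2})$.

By [13], a uniformly bounded class restricted to $M$ points has a sup-norm $\gamma$-net of log-cardinality $O((1+\mathrm{fat}_{\gamma/4})\log^2(M/\gamma))$. Apply this to each partial derivative on a grid of mesh $\gamma$. The Hessian bound extends the approximation to the whole cube.

Now let $f\in\mathcal F$. Each $\partial_if$ is 1-Lipschitz and has Fourier mass at most $1$. Convolving with a band-limited Schwartz kernel of integral one, at scale $\gamma$, changes it by $O(\gamma)$ and restricts its frequencies to $\|\nu\|\le1/\gamma$.

Sample $O(\gamma^{-2}\log(1/\gamma))$ frequencies in proportion to their mass. By Hoeffding's inequality on a grid of mesh $\gamma^2$, some resulting average of sinusoids is within $O(\gamma)$ of $\partial_if$ on the cube. Rounding the frequencies, phases and total mass to precision $\gamma$ gives log-cardinality $O(\gamma^{-2}\log^2(1/\gamma))$. ∎

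## Appendix B. Proofs of the upper bounds

Call a law *regular* if it is the image of some $\rho_0\in\mathcal P$ under a bi-Lipschitz bijection of $\mathbb R^d$ with bounded constants, and its support $D$ lies in a fixed cube. A regular law has three properties:

- Its density $\rho$ is bounded above and below on $D$.
- Balls of radius $t\le1$ centered in $D$ have mass at least $ct^d$.
- The points of $D$ within $t$ of its complement have volume $O(t)$.

Since $\Delta<1$, each $G_f$ is a bi-Lipschitz bijection. Hence the law of $G_f^{(j)}(x)$ is regular for $j<H$, uniformly over $f\in\mathcal H$. We prove Theorem 3.1 for all regular laws.

**Lemma B.1.** With probability $1-O(1/n)$, every $f\in\mathcal H$ matching the data satisfies $\|f-g\|_{L^2(D)}=\tilde O(n^{-1/2-1/d})$.

*Proof.* With probability $1-O(1/n)$, the first half of the sample is $t$-dense in $D$, where $t=C(\log n/n)^{1/d}$. Condition on that half, and let $p(x)$ be its nearest point to $x$. Consider the functions
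$$x\mapsto \frac{u(x)-u(p(x))}{t},\qquad u\in\mathcal H-g .$$
They are uniformly bounded, and a $\gamma$-net of gradients gives a $\gamma$-net for them. If $f$ matches the data and $u=f-g$, the displayed function equals $u/t$ and vanishes on the second half of the sample. Apply Lemma A.1. ∎

**Proof of Theorem 3.1.** For $\epsilon>0$ and $u\in\mathcal H-\mathcal H$, define
$$v_u=\min\Big\{1,\frac{\operatorname{dist}(\cdot,D^c)}\epsilon\Big\}\,\frac{\nabla u}{\sqrt{\|\nabla u\|^2+\epsilon^2}} .$$
This field is bounded by $1$, vanishes off $D$, and is $O(1/\epsilon)$-Lipschitz. The boundary-layer estimate gives
$$\int_D\|\nabla u\|\le C\epsilon+\int\nabla u\cdot v_u=C\epsilon-\int u\operatorname{div}v_u. \tag{1}$$
The right side is $O(\epsilon+\|u\|_{L^2(D)}/\epsilon)$. Lemma B.1 with $\epsilon=n^{-1/\mu_{\rm u}}$ proves part 1.

For part 2 assume $d\ge3$, since the exponents agree when $d=2$. Set $\epsilon=n^{-1/\mu_{\rm k}}$. Choose $\mathcal N\subset\mathcal H$ whose gradients form an $\epsilon$-net, and put $\mathcal V=\{v_{f-f'}:f,f'\in\mathcal N\}$. Then $\log|\mathcal V|=\tilde O(\epsilon^{-2})=o(n)$.

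Fit $f_0\in\mathcal H$ to half of the sample. For $v\in\mathcal V$,
$$\int\nabla g\cdot v=\int\nabla f_0\cdot v-\mathbb E_\rho\Big[\frac{(g-f_0)\operatorname{div}v}{\rho}\Big].$$
By Lemma B.1, the variable in brackets has standard deviation $\tilde O(n^{-1/2-1/d}/\epsilon)$.

Median-of-means estimates a mean to within $O(\mathrm{sd}\cdot\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, provided $\log(1/\delta)\le cn$ [7]. The second half of the sample therefore gives estimates $\hat I_v$ of all the integrals $\int\nabla g\cdot v$, with uniform error
$$\tilde O(n^{-1-1/d}\epsilon^{-2})=\tilde O(\epsilon).$$

Let $\hat f\in\mathcal N$ minimize $\max_v|\int\nabla f\cdot v-\hat I_v|$. Let $f^*\in\mathcal N$ have gradient within $\epsilon$ of $\nabla g$. The objective is $\tilde O(\epsilon)$ at $f^*$, hence also at $\hat f$. Applying (1) to $\hat f-f^*$ proves part 2.

Given samples from finitely many known regular laws, we maximize the objective over those laws as well. This gives one $\hat f$ that works for all of them. ∎

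**Proof of the upper bounds in Theorem 3.3.** For Algorithm 1, let
$$E_{e,j}=\mathbb E\|G_{f_e}^{(j)}(x)-G_g^{(j)}(x)\|.$$
Theorem 3.1 bounds $\nabla(f_{e+1}-g)$ in expectation at $G_{f_e}^{(j)}(x)$. Both this field and $G_{f_{e+1}}$ are 2-Lipschitz, so
$$E_{e+1,j+1}\le2E_{e+1,j}+2E_{e,j}+\tilde O(2^{-e/\mu_{\rm u}}),\qquad E_{e,0}=0 .$$
Induction on $j$ gives $E_{e,j}=\tilde O(2^{-e/\mu_{\rm u}})$. Summing over epochs gives regret $\tilde O(K^{1-1/\mu_{\rm u}})$.

If $\rho_0$ is known, so are the laws of all states in an epoch. Using the second estimator in step 2 gives regret $\tilde O(K^{1-1/\mu_{\rm k}})$.

It remains to attain $\tilde O(K^{2/3})$ with arbitrary policies. Collect $M=\lceil K^{2/3}\rceil$ starting points. A constant policy reveals $g$ at any chosen point. Using forward differences with step $1/K$, reconstruct the $M$ trajectories of $G_g$ to accuracy $O(1/K)$. This takes $O(M)$ episodes, each of regret $O(1)$.

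Any $f\in\mathcal H$ matching these observations has the same difference quotients as $g$. Hence $\|\nabla f-\nabla g\|=O(1/K)$ along the $M$ true trajectories, which are i.i.d. Lemma A.1 gives expected gradient error $\tilde O(M^{-1/2})$ at each step of a new true trajectory. Since $G_f$ is 2-Lipschitz, playing it from then on gives total regret $\tilde O(M+KM^{-1/2})=\tilde O(K^{2/3})$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Simulating a counting circuit

A *$(k,F)$-circuit* on a family of finite samples $X\subset[0,1)^d$ is a circuit of depth at most $k$ with the following properties.

- Its inputs are counts $|X\cap Y|$ for fixed measurable sets $Y$. Each point lies in at most $F$ of these sets.
- Every other node is either a *sum* of any number of earlier nodes, or a *gate*, meaning an arbitrary function of at most $k$ earlier nodes.
- Each node feeds at most $F$ others.
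- On the given family of samples, every node takes values in $\{0,\dots,k\}$.

There is no bound on the number of nodes.

**Lemma C.1 (simulation).** Let $T$ be the output vector of a $(k,F)$-circuit, with $F\ge2$. There are a constant $C=C(k)$, a positive function $c(X)$, and a finite set of functions $\omega$ with $|\log\omega|\le1/F$, such that
$$c(X)\,e^{\lambda\cdot T(X)}=\sum_\omega p_\omega(\lambda)\prod_{x\in X}\omega(x)$$
for every sample in the family and every $\|\lambda\|_\infty\le F^{-C}$. The weights $p_\omega$ are nonnegative and continuous. The function $c$ does not depend on $\lambda$.

*Proof.* First consider one gate $\Phi:\{0,\dots,k\}^a\to\{0,\dots,k\}$, with $a\le k$. For $0<\gamma\le1/2$ put $\Gamma=\{0,\gamma,\dots,k\gamma\}^a$. The matrix $(e^{u\cdot z})_{u\in\Gamma,z}$ is a tensor power of a Vandermonde matrix with bounded, $\gamma$-separated nodes. Its inverse therefore has norm at most $\gamma^{-O_k(1)}$.

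Put $c_\Phi(z)=\sum_{u\in\Gamma}e^{u\cdot z}$, and expand
$$c_\Phi(z)e^{\lambda\Phi(z)}=\sum_{u\in\Gamma}p_u(\lambda)e^{u\cdot z}.$$
At $\lambda=0$ every coefficient is $1$. All coefficients therefore stay nonnegative for $|\lambda|\le\gamma^{C_1}$, where $C_1=C_1(k)\ge1$. For a sum node, $e^{\lambda\sum z_i}$ already has this form.

Insert identity gates so that the circuit is layered and its outputs form a final layer of identity gates. The fan-out is then at most $2F$. Let $Z,Z'$ be consecutive layers, and multiply the identities above over the nodes of $Z'$. For $\|\lambda\|_\infty\le\gamma^{C_1}$, this writes $e^{\lambda\cdot Z'}$, times a positive factor independent of $\lambda$, as a nonnegative combination of functions $e^{u\cdot Z}$ with $\|u\|_\infty\le2Fk\gamma$.

Use $\gamma_i$ at layer $i$, where
$$2Fk\gamma_1=F^{-2},\qquad 2Fk\gamma_{i+1}=\gamma_i^{C_1}.$$
Substitute from the outputs down to the inputs. At the input layer,
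$$e^{u\cdot Z}=\prod_{x\in X}\omega(x),\qquad \log\omega=\sum_Yu_Y\mathbf 1_Y ,$$
and $|\log\omega|\le1/F$. The final layer consists of gates, so the resulting finite set of functions $\omega$ does not depend on $\lambda$. ∎

### C.2 The hard scores

Fix a large multiple $L$ of $12d^2$, and let $b\to\infty$ through powers of two. Constants may depend on $d$ and $L$. Put
$$N=b^L,\quad \ell=\log_2N,\quad h=N^{-1/\mu_{\rm u}},\quad r=bN^{-1/d},\quad R=bh^{2/d},$$
and assume that the sample size satisfies $n\le Nb^{-2d}$. We treat two cases together:

- **Case U** (unknown density): $w=h$.
- **Case K** (uniform density): $w=N^{-1/\mu_{\rm k}}\le h$.

A *$t$-cube* is a half-open cell of the grid of mesh $t$ in $[0,1)^d$. All meshes below are powers of $b$. We write $3Q$ and $5Q$ for concentric dilates of a cube $Q$.

We have $h\le r/b$ and $r\le R\le1$. Let $t_j=rb^{-j}$, and define $J\in\{1,\dots,L\}$ by $t_J=h$. For $1\le j\le J$, a *level-$j$ block* is a grid cube of side
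$$R_j=\min\{R,rb^{j-1}\}.$$
A *region* is a grid cube of side $bw^{2/d}$, and $U(x)$ denotes the region containing $x$. There are $m=b^{-d}w^{-2}$ regions. In Case U every block lies in one region. Write $m_*=\min\{n,m\}$.

The definitions give $h^2=(r/b)^{1+d/2}$, $t_{j-1}R_j\le r^2$, $h^d\le1/N$ and $N^2h^d\le h^{-2}$. Consequently
$$h^2R_j^{-d/2}\le t_j,\qquad nr^d\le b^{-d},\qquad n^2(t_{j-1}R_j)^d\le b^{-2d},\qquad n^2h^d\le m_*/b. \tag{2}$$
In Case K we also have $N(w/h)^4=w^{-2}$, so
$$n(w/h)^4\le m_*. \tag{3}$$

**Masking functions.** Put $\kappa=1/(100dL)$. Fix a smooth $\theta:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-\kappa,1+\kappa)^d$. Let $\theta_Q$ be its translated and rescaled copy for the cube $Q$.

Halve a level-$j$ block $B$ in the coordinates $1,\dots,d,1,\dots$ until the pieces are $t_j$-cubes. This produces a binary tree of boxes. Each $t_j$-cube is labeled by its path, a string of at most $d\ell$ digits. Its *parent cube* is the $t_{j-1}$-cube containing it, which is also a box of the tree.

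Let $k=k(d,L)$ be the constant of Lemma C.3. An index $\alpha=(j,B,\Lambda,z)\in I_j$ consists of a level-$j$ block $B$, a set $\Lambda$ of at most $k$ digit positions, and a pattern $z\in\{0,1\}^\Lambda$. Write $Q\in\alpha$ if $Q\subset B$ is a $t_j$-cube whose label restricts to $z$ on $\Lambda$. Set
$$\phi_\alpha=\sum_{Q\in\alpha}\theta_Q .$$
Each block has $\ell^{O(1)}$ indices, and $0\le\phi_\alpha\le2^d$.

**The signal.** Fix a smooth $\vartheta$ with values in $[0,1]$ and support in $(0,1)^d$, such that $\vartheta(y)=y_1$ on $[\kappa,1-\kappa]^d$. Let $s$ be the sum of its copies over all $w$-cubes.

Put $\sigma=\ell^{-A}$, where the constant $A=A(d,L)$ is chosen last and is sufficiently large. For signs $\beta_U\in\{\pm1\}$ and real coefficients $\xi_\alpha$, define
$$f_{\beta,\xi}=h^2\sum_{j=1}^J\sigma^j\sum_{\alpha\in I_j}\xi_\alpha\phi_\alpha+\sigma^{J+1}w^2\sum_U\beta_U\,s\mathbf 1_U. \tag{4}$$

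Let $E$ consist of the points farther than $\kappa t$ from the boundary of their $t$-cube, for every $t\in\{t_1,\dots,t_J,w\}$. Its complement in the unit cube has volume at most $0.04$. Every $\phi_\alpha$ is locally constant on $E$, so
$$\nabla f_{\beta,\xi}(x)=\epsilon\,\beta_{U(x)}e_1\quad\text{for }x\in E,\qquad\text{where }\epsilon=\sigma^{J+1}w. \tag{5}$$

**Lemma C.2.** For large $A$ and $b$, all functions (4) with $\|\xi\|_\infty\le\ell$ belong to $\mathcal F$. On any $p$ points, their values and partial derivatives have Rademacher complexity at most $\ell^{-2}p^{-1/2}$.

*Proof.* Since $t_j\ge h$, the Hessian is bounded by $\sigma\ell^{O(1)}$.

For the Barron norm, fix $j,\Lambda,z$ and write
$$u=\sum_B\xi_{(j,B,\Lambda,z)}\phi_{(j,B,\Lambda,z)}=\sum_{q\in\mathbb Z^d}c(q)\,\theta(\cdot/t_j-q).$$
The rapid decay of $\hat\theta$ gives $\|u\|_{\rm Bar}\le Ct_j^{-1}\|\hat c\|_{L^1(\mathbb T^d)}$.

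The sequence $c$ is a blockwise constant sequence $c_0$ times at most $k$ digit indicators. Each digit indicator is a square wave whose discrete Fourier coefficients have absolute sum $O(\ell)$. Hence $\|\hat c\|_1\le\ell^{O(1)}\|\hat c_0\|_1$.

With $M=R_j/t_j$, we have $\hat c_0(\nu)=D_M(\nu)\Xi(M\nu)$. Here $D_M$ is the product Dirichlet kernel of length $M$, and $\Xi$ is the trigonometric polynomial formed from the block coefficients. On each cell of side $2\pi/M$, Parseval's identity bounds the mean of $|\Xi(M\nu)|$ by $\ell R_j^{-d/2}$. Also,
$$M^{-d}\sum_{\text{cells}}\sup|D_M|=O(\ell^d).$$
Thus $\|u\|_{\rm Bar}\le\ell^{O(1)}t_j^{-1}R_j^{-d/2}$. The same argument bounds the norm of $\sum_U\beta_Us\mathbf 1_U$ by $\ell^{O(1)}w^{-1}\sqrt m$. By (2) and $w\sqrt m\le1$, we get $\|f_{\beta,\xi}\|_{\rm Bar}\le\sigma\ell^{O(1)}$.

By Cauchy–Schwarz, level $j$ contributes at most
$$\sigma\ell h^2\sqrt{|I_j|/p}\;\sup_x\Big(\sum_{\alpha\in I_j}\|\nabla\phi_\alpha(x)\|^2\Big)^{1/2}\le\sigma\ell^{O(1)}p^{-1/2}$$
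to the Rademacher complexity of a partial derivative. The same estimate applies to the signal and to values. Now take $A$ large. ∎

These families are symmetric, and $\sum_{L,b}\ell^{-2}<\infty$. Their union over both cases, all $L$, and all sufficiently large $b$ therefore has Rademacher complexity $O(p^{-1/2})$. This union is the subclass in Theorem 3.2.

### C.3 Interpolation at the sample points

Let $X$ be a sample of $n$ distinct points, and let $Q_j(x)$ be the $t_j$-cube containing $x$. Define
$$X_1=X,\qquad X_{j+1}=\{x\in X:|X\cap3Q_j(x)|\ge2\}\quad(1\le j\le J).$$
These sets decrease with $j$.

At level $j$, call a $t_{j-1}$-cube $P$ *crowded* if $j=1$ or $|X\cap5P|\ge2$. Call a $t_j$-cube $Q$ *marked* if its parent cube is crowded and $3Q$ meets $X$. Then
$$x\in X_j\ \text{ and }\ \theta_Q(x)\ne0\quad\Longrightarrow\quad Q\text{ is marked}. \tag{6}$$
Indeed, $x\in3Q$, and the parent cube $P$ of $Q$ satisfies $5P\supset3Q_{j-1}(x)$.

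Call $X$ *good* if $|X\cap5P|\le k$ for every $r$-cube $P$, and every block contains at most $k$ marked cubes of its level.

**Lemma C.3.** There is $k=k(d,L)$ such that, uniformly over densities bounded by $2$, an i.i.d. sample is good with probability $1-o(1)$. Moreover, $\mathbb E|X_{J+1}|=o(m_*)$.

*Proof.* By (2), the probability that some $r$-cube contains at least $L$ points is at most $N(2b^{-d})^L=o(1)$. Outside this event, the first condition and the level-1 condition hold for a suitable $k$.

For a block $B$ of level $j\ge2$, join two points of $X\cap5B$ when their sup-distance is at most $5t_{j-1}$. Outside the event above, this graph has bounded degree. The number of marked cubes in $B$ is at most $3^d$ times its number of non-isolated vertices.

The probability that the graph has $L$ disjoint edges is at most
$$(Cn^2R_j^dt_{j-1}^d)^L\le(Cb^{-2d})^L .$$
There are at most $LN$ blocks, so with probability $1-o(1)$ none of these graphs has such a matching. Bounded degree and bounded matching number bound the number of non-isolated vertices.

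Finally, $\mathbb E|X_{J+1}|\le Cn^2h^d=o(m_*)$ by (2). ∎

Fix a good sample. For each block $B$, let $\Lambda_B$ be the set of digit positions at which some box splits into two halves that both contain marked cubes. There are fewer than $k$ such boxes. The positions in $\Lambda_B$ distinguish all marked cubes of $B$.

For $x\in X_j\setminus X_{j+1}$, let $B$ be its level-$j$ block. Let $\alpha(x)$ be the index $(j,B,\Lambda_B,z)$ with $Q_j(x)\in\alpha(x)$. Call these indices *active*. The only marked cube in $\alpha(x)$ is $Q_j(x)$, and $x$ is the only sample point in $3Q_j(x)$. By (6),
$$\phi_{\alpha(x)}(y)=\mathbf 1\{y=x\}\qquad\text{for all }y\in X_j. \tag{7}$$
In particular $x\mapsto\alpha(x)$ is injective, and each block has at most $k$ active indices.

Let $v_j$ be the rescaled part of (4) beyond level $j$:
$$v_j(x)=\sum_{j<i\le J}\sigma^{i-j}\sum_{\alpha\in I_i}\xi_\alpha\phi_\alpha(x)+\sigma^{J+1-j}(w/h)^2\beta_{U(x)}s(x).$$
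Define new coordinates by
$$\zeta_{\alpha(x)}=\xi_{\alpha(x)}+v_j(x)\quad(x\in X_j\setminus X_{j+1}),\qquad \zeta_\alpha=\xi_\alpha\quad(\alpha\text{ inactive}). \tag{8}$$
For fixed $\beta$, the map $\xi\mapsto\zeta$ is affine and triangular with determinant one. By (7),
$$f_{\beta,\xi}(x)=h^2\sum_{i\le j}\sigma^i\sum_{\alpha\in I_i}\zeta_\alpha\phi_\alpha(x)\qquad(x\in X_j\setminus X_{j+1}). \tag{9}$$
So in the coordinates $(\beta,\zeta)$, the values on $X\setminus X_{J+1}$ involve no signs.

We also need to know how many signs affect other values. Write the inverse of (8) as
$$\xi=\mathsf M\zeta+\sum_U\beta_Ud_U .$$
At any point, only $O(1)$ active functions $\phi_\alpha$ are nonzero. Downward induction on the level in (8) therefore gives two facts.

- **(D1)** Inactive coordinates of every $d_U$ vanish. Each active coordinate is nonzero for $O(1)$ regions $U$, and has size $O(\sigma(w/h)^2)$.
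- **(D2)** For any $y\in\mathbb R^d$, the value $f_{\beta,\xi}(y)$, written in terms of $(\beta,\zeta)$, involves $O(1)$ signs. The set of these signs depends only on $X$ and $y$.

Let $\tau_U$ be the involution that flips $\beta_U$ and fixes $\zeta$ and all other signs.

### C.4 Hiding the signs

**Lemma C.4.** In each case there is a prior on $(\beta,\xi,\rho)$ with $\|\xi\|_\infty\le\ell$ and $\|\rho-1\|_\infty\le1/(2\ell)$, and with $\rho\equiv1$ in Case K, for which the following holds. Draw $X$ i.i.d. from $\rho$. There is a set of regions $\mathcal U_0(X)$, independent of the order of the sample, with $\mathbb E|\mathcal U_0|=o(m_*)$. For good $X$ and $U\notin\mathcal U_0$:

1. $\tau_U$ preserves the values of $f_{\beta,\xi}$ on $X$;
2. $\tau_U$ changes the conditional law of $(\beta,\xi)$ given $X$ by $o(1)$ in total variation, uniformly in $X$ and $U$.

*Proof.* For bad $X$, set $\mathcal U_0=\emptyset$. For good $X$, put into $\mathcal U_0$ every region whose sign is involved in a value on $X_{J+1}$. Property 1 follows from (9).

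Under any prior of the stated kind, the law of $X$ is a mixture of product laws with densities at most $2$. Lemma C.3 and (D2) therefore show that this set has expected size $o(m_*)$.

**Case K.** Take $\beta$ uniform and, independently, $\xi$ standard Gaussian conditioned on $\|\xi\|_\infty\le\ell$. There are at most $N\ell^{O(1)}$ coordinates, so the conditioning changes the law by $o(1)$.

By (D1) and (3),
$$\sum_U\|d_U\|_2^2\le C\sigma^2n(w/h)^4\le C\sigma^2m_* .$$
Add to $\mathcal U_0$ the at most $C\sigma m_*$ regions with $\|d_U\|_2^2>\sigma$. For every other region, $\tau_U$ flips a fair sign and translates $\xi$ by a vector of norm at most $2\sqrt\sigma$. This proves property 2.

**Case U.** We construct a prior under which, given a good sample, $(\beta,\zeta)$ is almost a uniform sign vector together with an independent standard Gaussian vector.

*Step 1: the required tilt.* For a level-$j$ block $B$, consider $s$ and all $\phi_\alpha$ of levels greater than $j$ that do not vanish identically on $B$. Block sizes are nondecreasing in the level, so there are $\ell^{O(1)}$ such functions. Let $\Psi_B$ be the list of their binary digits down to $2^{-\ell^2}$. It consists of $\ell^{O(1)}$ fixed Boolean functions.

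The block $B$ lies in one region. Hence, for $\|\xi\|_\infty\le\ell$,
$$v_j=\sum_{\psi\in\Psi_B}c_\psi\psi+O(2^{-\ell^2}\ell^{O(1)})\quad\text{on }B,$$
where the coefficients $c_\psi=O(\sigma\ell)$ depend on $(\beta,\xi)$ but not on $X$.

For an index $\alpha$ of $B$ and $\psi,\psi'\in\Psi_B$, define $T_{\alpha,\psi,\psi'}(X)=\psi(x)\psi'(x)$ if $\alpha=\alpha(x)$, and $0$ if $\alpha$ is inactive. Expand the squares in (8), using $\psi^2=\psi$ and $n\le2^\ell$. This gives, uniformly,
$$\tfrac12\big(\|\xi\|_2^2-\|\zeta\|_2^2\big)=\lambda(\beta,\xi)\cdot T(X)+o(1). \tag{10}$$
Here $\lambda$ is continuous in $\xi$, does not depend on $X$, and satisfies $\|\lambda\|_\infty\le C\sigma\ell^2$.

*Step 2: a circuit for $T$.* Fix a level-$j$ block $B$, and let $P$ range over its $t_{j-1}$-cubes. Let $\chi_P$ indicate that $P$ is crowded. For a box $W\subseteq P$, let $e_W$ indicate that $X$ meets $\bigcup_{Q\subseteq W}3Q$, where $Q$ ranges over $t_j$-cubes. Each of these is a gate applied to one count. For a box $W$ that is a union of parent cubes, put $m_W=\sum_{P\subseteq W}\chi_Pe_P$.

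Let $n_i$ count the boxes $W$ split by digit $i$ whose halves $W',W''$ both contain marked cubes. If these boxes are strictly larger than parent cubes, then
$$n_i=\sum_W\mathbf 1\{m_{W'}m_{W''}>0\}.$$
Otherwise,
$$n_i=\sum_P\chi_P\Big(\sum_{W\subseteq P}e_{W'}e_{W''}\Big).$$
The indicator $\mathbf 1\{\Lambda_B=\Lambda\}$ is a gate applied to $(n_i)_{i\in\Lambda}$ and $\sum_{i\notin\Lambda}n_i$.

Let $\chi'_P$ indicate that $j=1$ or $|X\cap3P|\ge2$. For $\alpha=(j,B,\Lambda,z)$,
$$T_{\alpha,\psi,\psi'}=\mathbf 1\{\Lambda_B=\Lambda\}\sum_P\chi'_P\Big(\sum_{Q\subset P,\ Q\in\alpha}\mathbf 1\{|X\cap3Q|=1\}\;\big|X\cap Q\cap\{\psi\psi'=1\}\big|\Big).$$

Evaluate each sum before multiplying it by the indicator in front of it. The resulting circuit has constant depth, and every node feeds $\ell^{O(1)}$ others. Each point lies in $\ell^{O(1)}$ input sets, because the enlarged boxes at a given depth have bounded overlap.

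On good samples every node is bounded by a constant. Each input and each inner sum involves only points in a single set $5P$. Each outer sum is at most the number of marked cubes in $B$.

Thus $T$ is computed by a $(k',F)$-circuit with $k'=O(1)$ and $\ell^2\le F\le\ell^{O(1)}$. These constants do not depend on $A$. We may therefore choose $A$ so large that Lemma C.1 applies to every $\lambda(\beta,\xi)$.

*Step 3: the prior.* Give $(\beta,\xi,\omega)$ a density proportional to
$$e^{-\|\xi\|_2^2/2}\,\mathbf 1\{\|\xi\|_\infty\le\ell\}\;p_\omega(\lambda(\beta,\xi))\Big(\int\omega\Big)^n,$$
and set $\rho=\omega/\int\omega$. Since $|\log\omega|\le\ell^{-2}$, we have $\|\rho-1\|_\infty\le1/(2\ell)$.

Multiply by the likelihood $\prod_{x\in X}\rho(x)$ and sum over $\omega$. The normalizing powers cancel. By Lemma C.1 and (10), the joint density at a good sample is proportional to
$$c(X)\exp\big(-\tfrac12\|\zeta\|_2^2+o(1)\big)\,\mathbf 1\{\|\xi\|_\infty\le\ell\}.$$

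For large $A$, (8) gives $\|\zeta-\xi\|_\infty\le\frac12\max\{1,\|\xi\|_\infty\}$ for all $\xi$. Hence $\|\zeta\|_\infty\le\ell/2$ implies $\|\xi\|_\infty\le\ell$, and the indicator removes only $o(1)$ of the Gaussian mass.

The change of variables has determinant one. Given $X$, the law of $(\beta,\zeta)$ is therefore within $o(1)$ of the product of the uniform and standard Gaussian laws. That product is invariant under every $\tau_U$. ∎

### C.5 Proof of Theorem 3.2

We may condition on the random seed of the estimator or learner while computing averages under the prior. Three observations will be used here and in the next subsection.

**Few sample points lie in exposed regions.** Let $\mathcal U$ be any random set of regions with $\mathbb E|\mathcal U|=o(m_*)$. Since $\mathbb E\sum_U|X\cap U|^2\le n+4n^2/m$, Cauchy–Schwarz gives
$$\mathbb E\,\#\{i:U(x_i)\in\mathcal U\}\le\sqrt{\mathbb E|\mathcal U|\,(n+4n^2/m)}=o(n). \tag{11}$$

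**Hidden signs cause errors.** Fix a good $X$ and a point $x_i\in E$ with $U=U(x_i)\notin\mathcal U_0$. Suppose that an event $\mathcal A$ is invariant under $\tau_U$, and that on $\mathcal A$ a prediction of $\nabla f_{\beta,\xi}(x_i)$ is also invariant. By (5), the two possible gradients are $2\epsilon$ apart. The prediction therefore errs by at least $\epsilon$ at one member of each pair exchanged by $\tau_U$. Lemma C.4 gives
$$\mathbb P(\text{error}\ge\epsilon\mid X)\ge\tfrac12\mathbb P(\mathcal A\mid X)-o(1). \tag{12}$$

**The density can be made continuous.** Each $\rho$ in the prior is within $n^{-2}$ in $L^1$ of a continuous density $\rho_0$ with $\|\rho_0-1\|_\infty\le1/\ell$. This replacement changes the law of the sample by $O(1/n)$ in total variation.

Now let the estimator use $n-1$ observations, and evaluate it at $x_n$. By (11) and exchangeability, $\mathbb P(U(x_n)\in\mathcal U_0)=o(1)$. Also $\mathbb P(x_n\notin E)\le0.08$. By Lemma C.4, we can apply (12) with $\mathcal A$ the whole space. It gives
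$$\mathbb P\big(\|V(x_n)-\nabla f_{\beta,\xi}(x_n)\|\ge\epsilon\big)\ge0.46-o(1).$$

Hence some fixed $g\in\mathcal F$ and continuous $\rho_0$ satisfy $\mathbb E\,\rho_0\{\|V-\nabla g\|\ge\epsilon\}\ge0.45$. This mass is at most $1$, so it exceeds $1/4$ with probability at least $1/4$. On that event $\operatorname{err}(V)\ge\epsilon/4$.

Choose the smallest $b$ with $b^{L-2d}\ge n$. Then $\epsilon\ge n^{-1/\mu-O_d(1/L)}$ for large $n$, where $\mu=\mu_{\rm u}$ in Case U and $\mu=\mu_{\rm k}$ in Case K. Since $L$ is arbitrarily large, the theorem follows. ∎

### C.6 Proof of the lower bounds in Theorem 3.3

Take $n=K$, let $X$ be the starting points of all episodes, and set $g=g_0+f_{\beta,\xi}$. Every policy from $g_0+\mathcal F$ increases the first coordinate by at least $3$ per step.

Call a state at a step $j\ge1$ a *probe* if its first coordinate is at most $2$. Each probe costs regret at least $1$, and proper learners make none. At every other state after step $0$, the score equals the known function $g_0$.

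Let $Z$ be the number of probes. Let $W$ be the number of episodes whose first move has error at least $\Delta\epsilon$.

For good $X$, let $\mathcal A_i$ be the event that $x_i\in E$, that $U(x_i)\notin\mathcal U_0$, and that no probe in an earlier episode involves $\beta_{U(x_i)}$ in the sense of (D2). On this event, induction over the observations shows that $\tau_{U(x_i)}$ preserves the history before episode $i$. It therefore preserves both $\mathcal A_i$ and $\pi_i$.

The first move determines the gradient prediction
$$(\Delta\mathsf S)^{-1}\big(\pi_i(x_i)-x_i-4e_1\big).$$
So (12) gives $2\mathbb EW\ge\sum_i\mathbb P(\mathcal A_i)-o(K)$.

When $X$ is good and $Z\le m_*/\ell$, let $\mathcal U$ consist of $\mathcal U_0$ and all regions whose signs are involved in probes. Otherwise let $\mathcal U=\emptyset$. By (D2), $\mathbb E|\mathcal U|=o(m_*)$. Using (11) and $\mathbb P(x_i\notin E)\le0.08$, we obtain
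$$\frac{2\,\mathbb EW}{K}+\mathbb P(Z>m_*/\ell)\ge0.92-o(1).$$

The left side is the expectation of a bounded variable. It is therefore at least $0.8$ for some fixed $g$ and continuous $\rho_0$. For this pair,
$$\mathbb E\operatorname{Reg}(K)\ge\min\{0.2\,\Delta\epsilon K,\ 0.4\,m_*/\ell\}. \tag{13}$$
For proper learners $Z=0$, so the lower bound is $0.2\,\Delta\epsilon K$.

For $a\ge1$, choose the smallest $b$ with $b^{L-2d}\ge K^a$. Then
$$\epsilon K\ge K^{1-a/\mu-O_d(1/L)},\qquad m\ge K^{2a/\mu-O_d(1/L)} .$$
The entries of the table follow from three choices.

- **Unknown density, proper learners.** Use Case U with $a=1$. The exponent is $1-1/\mu_{\rm u}=\frac34-\frac1{2d}$.
- **Unknown density, arbitrary learners.** Use Case U with $a=\max\{1,\mu_{\rm u}/3\}$. Since $a/\mu_{\rm u}\ge1/3$, (13) gives the exponent $1-a/\mu_{\rm u}=\min\{\frac23,\frac34-\frac1{2d}\}$.
- **Known density.** Use Case K with $a=1$. Since $1/\mu_{\rm k}>1/3$, (13) gives the exponent $1-1/\mu_{\rm k}=\frac23-\frac1{3d}$.

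Letting $L$ grow completes the proof. ∎

## Appendix D. Limitations

The bounds match in their exponents. We do not determine the subpolynomial factors or the dependence of constants on $d$ and $H$, and we make no claim of computational efficiency.

The upper bounds assume exact fitting and a density bounded below. For control they also require that the step size times the Hessian bound be less than one.

The lower bounds concern a class of unbounded width. They limit what follows from the derivative and Rademacher estimates of [1]. A fixed finite architecture, or the weakly convex subclass of [1], may allow faster rates. The regret lower bounds concern trajectory distance under score-only feedback, and value regret for a particular smooth reward may be smaller.

Finally, the hard densities are continuous and almost uniform, but we impose no common modulus of continuity. We leave open how much smoothness of an unknown density restores the known-density exponent.
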